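# Star Depth: An Infinite Hierarchy of Learning Curves Under Massart Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Under Massart noise, classes with an infinite star tree and no infinite VCL tree have optimal universal rate $\log(n)/n$ (Avital, Efremenko & Hanneke, 2026). That lower bound holds only at infinitely many sample sizes. For every such class and every infinite set of sample sizes, we determine whether each learner can be held to this rate, throughout the set, by a single distribution. The answer depends on a new parameter, the *star depth*, which takes all the values $1,2,\ldots,\omega,\infty$. A finite star depth $m$ is exactly the number of separated visits to $\log(n)/n$ that can be forced within windows $[n,n^{1+o(1)}]$. Along sequences with $n_k\ge n_{k-1}\log n_k$, we also characterize the forced rates $\lambda(n)/n$, for nondecreasing $\lambda$ with $\lambda(n^2)=O(\lambda(n))$. At depth $m$ the condition is $\lambda(n_k)=O(\log(n_k/n_{k-m}))$. For each class, one learner gives all the upper bounds.

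## 1. Introduction

Universal learning (Bousquet et al., 2021) asks how the error of a learner decays when the distribution stays fixed and the sample grows. Under Massart noise, Avital et al. (2026) found five optimal rates: $e^{-n}$, $e^{-o(n)}$, $1/n$, $\log(n)/n$, and arbitrarily slow. The fourth appears in neither the realizable nor the agnostic classification. It belongs to the classes with an infinite star tree and no infinite VCL tree, which we call *logarithmic*. Halfplanes are an example.

A rate leaves much of the learning curve undetermined. Its lower bound is needed only infinitely often, and the known construction places the hard sample sizes very far apart. So the height of the peaks of an optimal curve is known, but not where they can stand, or how many can stand together.

The answer differs from one logarithmic class to another. Let $N_j=2^{2^j}$, and evaluate a learner at the pairs of sample sizes $N_j$ and $N_j\lceil\log N_j\rceil^2$. For halfplanes, every learner has a distribution on which its excess error is $\Omega(\log(n)/n)$ at both members of all large pairs. For another class with the same minimax and universal rates, one learner achieves $O(\log\log(n)/n)$ at a member of every pair, on every distribution with Massart noise. Our contributions explain this difference.

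1. We introduce nested stars and show that, for partial concept classes, they decide whether one distribution can be hard at $m+1$ nearby sample sizes.
2. For every logarithmic class, we characterize the sets of sample sizes on which $\log(n)/n$ can be forced.
3. For every logarithmic class, we characterize the regular rates that can be forced along sparse sequences, in the sense of Section 2. These classes split into infinitely many types.

The main new tool is a derivative operation on families of samples. If empirical risk minimization is slow at one sample size, then at much smaller sample sizes the target nearly belongs to a derived family. Without deep nested stars, only boundedly many derivatives are nonempty.

### 1.1. Background and Preliminaries

Fix $\beta\in(0,1/2)$, which learners may use. A total class is a set $\mathcal H\subseteq\{0,1\}^{\mathcal X}$, and a partial class is a set $H\subseteq\{0,1,\star\}^{\mathcal X}$. A *sample* is a finite sequence in $\mathcal X\times\{0,1\}$. It is *realizable* if some concept agrees with all its labels. For a distribution $P$ with Bayes classifier $f$, put $\Delta(g)=P_{\mathcal X}(g\ne f)$.

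**Definition 1** (Massart noise)**.** Suppose that $\mathbf P[Y\ne f(X)\mid X]\le\beta$ almost surely. Then $P$ is *$\beta$-bounded* for $\mathcal H$ if $\inf_{h\in\mathcal H}\Delta(h)=0$. It is *weakly $\beta$-bounded* for $H$ if every finite i.i.d. sample labeled by $f$ is almost surely realizable.

The first condition implies the second. The excess error of a learner is $\mathcal E(n,P)=\mathbb E[er_P(\hat h_n)]-er_P(f)$. It lies between $(1-2\beta)\mathbb E\Delta(\hat h_n)$ and $\mathbb E\Delta(\hat h_n)$.

**Definition 2** (Forced rate)**.** Let $S\subseteq\mathbb N$ be infinite. The class $\mathcal H$ *forces $R$ on $S$* if, for every learner, some $\beta$-bounded $P$ satisfies
$$\liminf_{n\in S,\ n\to\infty}\ \mathcal E(n,P)/R(n)>0 .$$

**Nested Stars** In a star, a concept flips one of $s$ labels. In a nested star, it flips the labels along one path of a tree.

**Definition 3** (Nested star)**.** An *$(m,s)$-array* $\mathsf A$ is a family of labeled points $(x_u,y_u)$, indexed by the words $u$ over $[s]$ of lengths $1,\ldots,m$. For a *leaf* $w\in[s]^m$, let $\mathsf A^w$ be the sample obtained by flipping $y_u$ for every prefix $u$ of $w$, including $w$ itself. The array is an *$(m,s)$-star* of a class if every $\mathsf A^w$ is realizable.

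We always take $s\ge3$. The points of a star are then distinct, because the sets of leaves below two different words are neither equal nor complementary.

**Definition 4** (Star depth)**.** An *infinite $m$-star tree* for $\mathcal H$ is a rooted tree with levels $s=3,4,\ldots$. Each node at level $s$ carries an $(m,s)$-array $\mathsf A$ and has one child for each leaf $w$. Along every finite path from the root, the union of the samples $\mathsf A^w$ must be realizable. An *infinite growing star tree* is defined in the same way with $(s,s)$-arrays. The *star depth* $\mathfrak d(\mathcal H)$ is:

- $\infty$, if there is an infinite growing star tree;
- $\omega$, if there is none, but there is an infinite $m$-star tree for every $m$;
- otherwise, the largest $m$ with an infinite $m$-star tree, or $0$ if there is no such $m$.

We order the values as $0<1<2<\cdots<\omega<\infty$. Passing to subtrees and truncating arrays gives an infinite $m$-star tree for every finite $m\le\mathfrak d(\mathcal H)$. The case $m=1$ is the usual star tree, apart from the width at the root. An *infinite VCL tree* has $k$ points in each node of level $k\ge1$, one child for each of their labelings, and realizable finite paths.

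**Measurability and Notation** As usual, $\mathcal X$ is Polish and $\mathcal H$ has a Borel parametrization by a Polish space. For partial classes, the realizable samples of each size are assumed to form a universally measurable set. Learners are universally measurable. We write $\mathrm{Log}\,x=\max\{1,\log x\}$.

### 1.2. Related Work

**Massart Noise** The logarithm in minimax bounds was studied by Massart & Nédélec (2006), Giné & Koltchinskii (2006), and Raginsky & Rakhlin (2011). Hanneke & Yang (2015) and Hanneke (2016) related it to the star number, and Zhivotovskiy & Hanneke (2018) to local entropy. In their minimax lower bounds the distribution changes with the sample size.

**Partial Concept Classes** Partial classes were studied by Long (2001) and Alon et al. (2021). We use the transductive empirical risk minimizer (TERM) of Hanneke & Moran (2026), whose Massart analysis is due to Avital et al. (2026). Our derivative is modeled on the Cantor–Bendixson derivative. It is also related in spirit to the passage from disagreement to shatterable sets in Hanneke (2012).

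**Universal Learning** Lower bounds for a fixed distribution at infinitely many sample sizes go back to Schuurmans (1997) and Antos & Lugosi (1998). Star trees are due to Hanneke et al. (2024). Our reduction from trees to partial classes follows Bousquet et al. (2021) and Hanneke & Moran (2026).

At depth $\infty$ we also need a cumulative error bound. For total VC classes, such a bound follows by aggregation from the sequential covers of Wu & Szpankowski (2026). We prove a version for partial classes as an auxiliary lemma, using a Bayesian telescoping argument in the tradition of Haussler, Kearns & Schapire (1994).

## 2. Main Results

**Partial Concept Classes at Several Sample Sizes** For integers $L\ge2$ and $1\le n_0<\cdots<n_m=N$ with $n_i\ge Ln_{i-1}$, put
$$\Lambda=\mathrm{Log}\log N+\log\frac N{n_0}+\frac{\log L}{L}\log N. \tag{1}$$
Thus $\Lambda=o(\log N)$ when $L\to\infty$ and $N=n_0^{1+o(1)}$.

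**Theorem 1.** *Let $H$ be a partial class and let $m\ge1$.*

*(a) Suppose that $H$ has no $(m+1,s)$-star for some $s$. There are a learner and a constant $C=C(m,s,\beta)$ such that, for every weakly $\beta$-bounded $P$, every $n$, and every tuple as in (1),*
$$\mathcal E(n,P)\le \frac{C\,\mathrm{Log}\, n}{n}\qquad\text{and}\qquad \min_{0\le i\le m} n_i\,\mathcal E(n_i,P)\le C\Lambda. \tag{2}$$

*(b) Suppose that $H$ has an $(m+1,s)$-star for every $s$. For every learner and every such tuple with $n_0$ large enough in terms of $m$ and $\beta$, some weakly $\beta$-bounded $P$ satisfies*
$$\min_{0\le i\le m}n_i\,\mathcal E(n_i,P)\ge c(m,\beta)\log n_0 .$$

**Where the Logarithm Can Be Forced** The following quantity counts the separated sample sizes that fit in a short window.

**Definition 5** (Multiplicity)**.** For infinite $S\subseteq\mathbb N$, let $\operatorname{mult}(S)$ be the supremum of the integers $j$ with this property: for every integer $L\ge2$, there are $n_1,\ldots,n_j\in S$ with
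$$n_1\ge L,\qquad n_i\ge Ln_{i-1},\qquad n_j\le n_1^{1+1/L}.$$

The set $\bigcup_j[N_j,2N_j]$ has multiplicity $1$. The pairs from the introduction have multiplicity $2$, and the powers of two have infinite multiplicity.

**Theorem 2.** *A logarithmic class $\mathcal H$ forces $\log(n)/n$ on an infinite set $S$ if and only if $\operatorname{mult}(S)$ is finite and $\operatorname{mult}(S)\le\mathfrak d(\mathcal H)$.*

**Rates Along Sparse Sequences** When the full logarithm cannot be forced, we ask how much of it remains. Call $n_1<n_2<\cdots$ *sparse* if $n_k\ge n_{k-1}\log n_k$ for all large $k$. Call $\lambda:\mathbb N\to[1,\infty)$ *regular* if it is nondecreasing and $\lambda(n^2)=O(\lambda(n))$.

**Theorem 3.** *Let $\mathcal H$ be logarithmic, $(n_k)$ sparse, and $\lambda$ regular. Then $\mathcal H$ forces $\lambda(n)/n$ on $\{n_k\}$ if and only if the following condition holds.*

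| Star depth | Condition |
|---|---|
| finite $m$ | $\lambda(n_k)=O\big(\log(n_k/n_{k-m})\big)$ |
| $\omega$ | $\lambda(n_k)=O\big(\log(n_k/n_{k-m})\big)$ for some finite $m$ |
| $\infty$ | $\sum_{j\le k}\lambda(n_j)=O(\log n_k)$ |

For each class, a single learner witnesses all the negative statements in Theorems 2 and 3. It also has the optimal universal rate $O(\log(n)/n)$.

**Proposition 4.** *Each of $1,2,\ldots,\omega,\infty$ is the star depth of a logarithmic class. Halfplanes in $\mathbb R^2$ have star depth $\infty$.*

*Remark 2.1.* Theorem 3 separates any two depths. Consider the sample sizes $N_j\lceil\log N_j\rceil^{2i}$ for $0\le i<m$. The largest forced regular factor has order $\log n$ when $\mathfrak d\ge m$, and $\log\log n$ when $1\le\mathfrak d<m$. If instead $0\le i<j$, it has order $\log n/\log\log n$ when $\mathfrak d=\infty$, and $\log\log n$ when $\mathfrak d=\omega$.

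## 3. Transductive Learning Algorithm for Partial Concept Classes

Let $H$ have no $(m+1,s)$-star, and put $K=s^{m+1}$. Every array on a shattered set is a star, so the VC dimension of $H$ is at most $d=2K$.

For samples $T$ and $U$, write $T+U$ for their concatenation, $T^i$ for $T$ with its $i$th label flipped, and $T\setminus J$ for $T$ with the entries indexed by $J$ deleted. A family of samples is *hereditary* if it is closed under deletion and reordering. For such a family $G$, define
$$\partial_UG=\{T:\ T+U^i\in G\text{ for at least }K\text{ indices }i\},\qquad Z_G(T)=\min\{|J|:\ T\setminus J\in G\},$$
where $\min\emptyset=\infty$. The *derivative* $\partial_UG$ is again hereditary. Let $G_0$ be the family of realizable samples. Samples $U_1,U_2,\ldots$ then determine $G_j=\partial_{U_j}G_{j-1}$.

The predictor $\mathrm{TERM}(G,\tau)$ receives $2t-1$ examples and a query point. A labeling of these $2t$ points is *admissible* if it is realizable and has $Z_G\le\tau+1$. The predictor takes the admissible labelings with the fewest errors on the first $t$ examples, and returns their majority label at the query. It returns $0$ on a tie or if there is no admissible labeling. *Plain TERM* is $\mathrm{TERM}(G_0,0)$.

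**Algorithm 1** (for $n\ge10$ examples, with $t=\lfloor n/10\rfloor$)

1. Take five disjoint parts of $2t$ examples each.
2. Run plain TERM on parts 1 and 2, obtaining $g_1$ and $g_2$. Relabel part 3 by $g_1$.
3. For each power of two $\nu\le n/\log^{m+5}n$, take $\lceil\log^{m+2}n\rceil$ disjoint *seeds* from part 3, if they fit. A seed consists of $m$ disjoint samples $U_1,\ldots,U_m$ of size $\nu$.
4. For every seed and all integers $0\le j\le m$ and $0\le\tau\le\log^2n$, run $\mathrm{TERM}(G_j,\tau)$ on part 4.
5. Among these classifiers and $g_2$, return one with the fewest errors on part 5.

Here is the idea of the analysis. Suppose that the target nearly belongs to $G_j$, yet TERM over $G_j$ is slow. Then many labels can be flipped by members of $G_j$ close to the target. A small random sample $U$ catches $K$ of these labels and misses the other disagreements of the corresponding members. At a smaller sample size, those disagreements become rare, so the target nearly belongs to $\partial_UG_j$. Failure at $m+1$ sample sizes would make $G_{m+1}$ nonempty, and this yields an $(m+1,s)$-star. Appendix B gives the proof.

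## 4. Universal Rates

Gale–Stewart games turn the absence of an infinite tree into data-dependent partial classes without the corresponding star. This leads to the following bounds, proved in Appendix C.

**Theorem 5.** *For every logarithmic class there is a learner such that the following holds for every $\beta$-bounded $P$, with $C$ depending on $P$.*

*(a) If $\mathfrak d=m$ is finite, then (2) holds.*

*(b) If $\mathfrak d=\omega$, then (2) holds for some $m$ depending on $P$.*

*(c) If $\mathfrak d=\infty$, then whenever $n_i\ge2n_{i-1}$,*
$$\sum_{i\le k}n_i\,\mathcal E(n_i,P)\le C\Big(\mathrm{Log}\, n_k+\sum_{i\le k}\mathrm{Log}\log n_i\Big).$$

**Proof of necessity in Theorem 2:** Fix $P$ and use this learner. In cases (a) and (b), failure of the condition gives $\operatorname{mult}(S)\ge m+1$. The tuples from Definition 5 satisfy $\Lambda/\log N\to0$ as $L\to\infty$, and their members are at least $\sqrt N$. Hence $\liminf_{n\in S}n\mathcal E(n,P)/\log n=0$.

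In case (c), the multiplicity is infinite. Suppose that $n\mathcal E(n,P)\ge c\log n$ for all large $n\in S$. Apply (c) to tuples of length $j$ and let $L\to\infty$. This gives $cj\le C$ for every $j$, a contradiction. $\square$

**Proof of necessity in Theorem 3:** Suppose that this learner has $n_k\mathcal E(n_k,P)\ge c\lambda(n_k)$ for all large $k$. Sparsity gives
$$\log\log n_k\le\log(n_k/n_{k-1}). \tag{3}$$
In case (c), summing (3) gives the stated condition.

Consider cases (a) and (b). If $n_{k-m}<\sqrt{n_k}$, the first bound in (2) gives $\lambda(n_k)=O(\log n_k)=O(\log(n_k/n_{k-m}))$. Otherwise apply the second bound to $n_{k-m},\ldots,n_k$ with $L=\lfloor\frac12\log n_k\rfloor$. By (3), some $i\in[k-m,k]$ has $\lambda(n_i)=O(\log(n_k/n_{k-m}))$. Regularity gives $\lambda(n_k)=O(\lambda(n_i))$. $\square$

Sufficiency is proved in Appendix D. We group the sample sizes into phases and assign a nested star to each phase, with one level for each peak. Theorem 2 has a further difficulty. If $S$ contains whole intervals, a learner could guess a different branch of the star at each sample size and be right once. We rule this out with Ramsey's theorem and a mass profile whose small shifts cannot be detected.

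## 5. Conclusion

The classes with universal rate $\log(n)/n$ under Massart noise form an infinite hierarchy indexed by star depth. The depth determines every set on which that rate can be forced, and every regular rate forced along a sparse sequence. We have not characterized smaller factors on denser sets, or irregular factors, and these may require more than star depth. Our examples of finite positive depth are combinatorial, and geometric examples would be of interest.

## A. Deferred Preliminaries

We use three known facts.

**(F1)** A set $V\subseteq\{0,1\}^t$ of VC dimension at most $d$ has at most $(t+1)^d$ elements (Sauer's lemma). It has at most $d|V|$ *edges*, meaning pairs that differ in exactly one coordinate (Haussler, Littlestone & Warmuth, 1994).

**(F2)** Fix a number of colors and integers $p_i\le q_i$ for $i\le\rho$. For all large $s$, every coloring of $\prod_i\binom{[s]}{p_i}$ is constant on $\prod_i\binom{D_i}{p_i}$ for some sets $D_i\subseteq[s]$ of sizes $q_i$. This is the product Ramsey theorem (Graham et al., 1990).

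**(F3)** Consider an infinite game in which the first player moves in Polish spaces and the second in countable sets. Suppose that the second player's winning set is coanalytic and that each of her wins is decided after finitely many rounds. If the first player has no winning strategy, the second has a universally measurable one (Bousquet et al., 2021, Appendix B).

A *clean* sample consists of i.i.d. points from $P_{\mathcal X}$, labeled by $f$. For an example $(X_i,Y_i)$, let $\sigma_i=1$ if $Y_i=f(X_i)$, and $\sigma_i=-1$ otherwise. With $\eta=\frac12\log\frac{1-\beta}\beta$ and $\kappa=2\sqrt{\beta(1-\beta)}<1$, we have
$$\mathbb E[e^{-\eta\sigma_i}\mid X_i]\le\kappa. \tag{4}$$

**Lemma 6** (Selection)**.** *If $\hat g$ minimizes the number of errors on $t$ independent examples over a fixed finite set $\mathcal F$, then*
$$\mathbb E\Delta(\hat g)\le C(\beta)\Big(\min_{g\in\mathcal F}\Delta(g)+\frac{\log|\mathcal F|}{t}\Big).$$

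**Proof:** Let $\zeta(g)=\sum_{i:\,g(X_i)\ne f(X_i)}\sigma_i$, the number of errors of $g$ minus that of $f$. By (4), $\mathbb Ee^{-\eta\zeta(g)}\le e^{-(1-\kappa)t\Delta(g)}$. Jensen's inequality gives
$$\mathbb E\max_g\big[(1-\kappa)t\Delta(g)-\eta\zeta(g)\big]\le\log|\mathcal F|.$$
Finally, $\mathbb E\zeta(\hat g)\le\mathbb E\zeta(g)\le t\Delta(g)$ for every $g$. $\square$

## B. Proof of Theorem 1(a)

Constants in this appendix depend only on $m$, $s$ and $\beta$.

**Lemma 7** (Termination)**.** *For any samples $U_1,\ldots,U_{m+1}$, the family $G_{m+1}$ is empty.*

**Proof:** Suppose that $T_\emptyset\in G_{m+1}$. For each word $u$ over $[s]$ of length $k\le m+1$, with parent $u'$, choose an index $i_u$ such that
$$T_u:=T_{u'}+U_{m+2-k}^{\,i_u}\in G_{m+1-k}.$$
Each parent offers at least $K\ge s^k$ choices, so words of the same length can receive distinct indices. Let $(x_u,y_u)$ be entry $i_u$ of $U_{m+2-k}$. For each leaf $w$, the sample $\mathsf A^w$ is contained in $T_w\in G_0$. So this array is an $(m+1,s)$-star, a contradiction. $\square$

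For an integer $r$, define the set of flippable indices
$$D_G(T)=\{i:\ T^i\setminus J\in G\text{ for some }J\not\ni i\text{ with }|J|\le2r\}.$$
Put $c_0=\log\frac2{1+\kappa}$ and $C_0=(d+1)/c_0$. The next proof uses an offset argument, as in Zhivotovskiy & Hanneke (2018).

**Lemma 8** (Restricted TERM)**.** *Let $G$ be hereditary, $r\ge C_0\log(2t+1)$, and $\tau+1\le r$. Let $g$ be the output of $\mathrm{TERM}(G,\tau)$. Let $E$ be the event that its $2t-1$ training points, labeled by $f$, have $Z_G\le\tau$. Then, for a clean sample $T$ of size $2t$,*
$$t\,\mathbb E[\Delta(g)\mathbf 1_E]\le C\big(\tau+1+\mathbb E\log(1+|D_G(T)|)\big).$$
*In particular, plain TERM has $\mathbb E\Delta(g)\le C\,\mathrm{Log}(t)/t$.*

**Proof:** Let $T$ consist of the training points and a random query, labeled by $f$. Let $E'=\{Z_G(T)\le\tau+1\}$. This event contains $E$ and is invariant under permutations. Identify each labeling with the set $F$ of indices where it differs from $f$, and put $\zeta(F)=\sum_{i\in F,\,i\le t}\sigma_i$.

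On $E'$ the empty set is almost surely admissible, so every minimizer has $\zeta(F)\le0$. Let $M$ be the largest size of a minimizer. A wrong prediction requires at least half of the minimizers to contain the query. The last $t$ points are exchangeable, so
$$\mathbb E[\Delta(g)\mathbf 1_E]\le\frac2t\,\mathbb E[M\mathbf 1_{E'}].$$

Generate the data by drawing $t$ pairs and letting a fair coin send one member of each pair to the first half. Condition on the unlabeled pairs, and index points by their places in the pairs. This fixes $E'$, the set $D=D_G(T)$, and the realizable sets $F$. By (4), a pair meeting $F$ once contributes a factor of at most $(1+\kappa)/2$ to $\mathbb Ee^{-\eta\zeta(F)}$. A pair contained in $F$ contributes at most $\kappa\le((1+\kappa)/2)^2$. Hence every fixed $F$ satisfies
$$\mathbb E\,e^{c_0|F|-\eta\zeta(F)}\le1. \tag{5}$$

Assume $E'$. By (5) and (F1), $\mathbf P[M>r]\le(2t+1)^de^{-c_0r}\le1/(2t+1)$. This event contributes at most $1$ to $\mathbb EM$.

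Now let $F$ be a minimizer with $|F|\le r$. Deleting some set $J_0$ of at most $\tau+1$ indices puts its labeling in $G$. Every $i\in F\setminus J_0$ lies in $D$, as witnessed by $J=(F\cup J_0)\setminus\{i\}$. So $|F\setminus D|\le\tau+1$, and
$$c_0|F|\le c_0|F|-\eta\zeta(F)\le c_0|F\cap D|-\eta\zeta(F\cap D)+(c_0+\eta)(\tau+1).$$
The realizable sets have at most $(1+|D|)^d$ traces $F'$ on $D$, including the empty one. The maximum of $c_0|F'|-\eta\zeta(F')$ over these traces is nonnegative. By (5) and Jensen's inequality, its mean is at most $d\log(1+|D|)$. This proves the bound.

For plain TERM, $E$ has probability one and $|D|\le2t$. $\square$

The next lemma turns many flippable indices at one sample size into approximate membership in a derivative at a smaller one.

**Lemma 9** (Promotion)**.** *Let $G$ be hereditary. Let $a,a',\nu,r,\ell$ be positive integers with $32r\nu\le a$ and $\ell a'\le a-\nu$, and put*
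$$\tau=\lceil12Kr/\ell+\log_2(2\ell)\rceil .$$
*Suppose that a clean sample $T$ of size $a$ satisfies $\mathbf P[|D_G(T)|>16Ka/\nu]>1/\ell$. Then, with probability at least $1/(4\ell)$ over a clean sample $U$ of size $\nu$, the family $G'=\partial_UG$ is nonempty and an independent clean sample $T''$ of size $a'$ satisfies*
$$\mathbf P[Z_{G'}(T'')>\tau\mid U]\le\log(8\ell)/\ell .$$

**Proof:** Let $I\subseteq[a]$ be a uniformly random set of size $\nu$. It splits $T$ into independent clean samples $U$, indexed by $I$, and $T'$.

Fix $T$ with $|D|>16Ka/\nu$, where $D=D_G(T)$, and fix a witness $J_i$ for each $i\in D$. The variable $|I\cap D|$ has mean $\mu>16K$ and variance at most $\mu$. So it is at least $\mu/2$ with probability at least $3/4$. The number of $i\in I\cap D$ with $J_i\cap I\ne\emptyset$ has mean at most $2r\nu\mu/a\le\mu/16$. So it is at most $\mu/4$ with probability at least $3/4$.

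With probability at least $1/2$, there are therefore $K$ indices $i\in I\cap D$ with $J_i\cap I=\emptyset$. Delete their witnesses from $T'$. By heredity, the remainder together with any of these $U^i$ belongs to $G$. Thus $Z_{G'}(T')\le2Kr$. This has overall probability at least $1/(2\ell)$. Hence, with probability at least $1/(4\ell)$ over $U$,
$$\mathbf P[Z_{G'}(T')\le2Kr\mid U]\ge1/(4\ell).$$

Fix such a $U$. In particular, $G'$ is nonempty. Randomly permute $T'$ and take $\ell$ disjoint blocks of size $a'$. Given a deletion set of at most $2Kr$ entries, a fixed block contains at least $\tau$ of them with probability at most
$$\binom{2Kr}{\tau}\ell^{-\tau}\le\Big(\frac{2eKr}{\ell\tau}\Big)^\tau\le2^{-\tau}\le\frac1{2\ell}.$$
So, given $U$, all the blocks have $Z_{G'}\le\tau$ with probability at least $1/(8\ell)$. The blocks are independent clean samples. Their common failure probability $q$ therefore satisfies $e^{-q\ell}\ge(1-q)^\ell\ge1/(8\ell)$. $\square$

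**Proof of Theorem 1(a):** Algorithm 1 compares at most $(2\,\mathrm{Log}\, n)^C$ classifiers, one of which is $g_2$. Lemmas 6 and 8 give the first bound in (2).

For the second, put $\ell=\lfloor\frac12\min\{L,\log N\}\rfloor$. If $n_0<\sqrt N$, or if $\ell$ is below a fixed constant, then $\mathrm{Log}\, N\le C\Lambda$ and the first bound suffices. So assume that $n_0\ge\sqrt N$ and that $\ell$, and hence $N$, is large.

Let $r=\lceil C_0\log N\rceil$, and take $\tau$ from Lemma 9. Let $\nu$ be the largest power of two not exceeding $n_0/\log^{m+5}N$. Put $a_j=2\lfloor n_{m-j}/10\rfloor$ and $q=\log(8\ell)/\ell$. Then $\tau+1\le r$, $32r\nu\le a_j$, and $\ell a_{j+1}\le a_j-\nu$. Moreover,
$$\tau+q\log N+\log(1+16KN/\nu)\le C\Lambda. \tag{6}$$

*Choosing the sample size.* Draw independent clean samples $U_1,\ldots,U_m$ of size $\nu$. For a clean $T$ of size $a_j$, define two events determined by $U_1,\ldots,U_j$:
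$$\mathcal A_j=\big\{\mathbf P_T[Z_{G_j}(T)>\tau]\le q\big\},\qquad \mathcal B_j=\big\{\mathbf P_T[|D_{G_j}(T)|>16Ka_j/\nu]\le1/\ell\big\}.$$
The event $\mathcal A_0$ always holds. So does $\mathcal B_m$, since otherwise Lemma 9 with $a'=1$ would contradict Lemma 7. For $j<m$, Lemma 9 gives
$$\mathbf P[\mathcal A_{j+1}]\ge\frac{\mathbf P[\mathcal A_j]-\mathbf P[\mathcal A_j\cap\mathcal B_j]}{4\ell}.$$
It follows that some $j\le m$ has $\mathbf P[\mathcal A_j\cap\mathcal B_j]\ge\frac12(8\ell)^{-j}$. Indeed, if this fails for all $j<m$, induction gives $\mathbf P[\mathcal A_m]\ge(8\ell)^{-m}$. Fix such a $j$ and let $n=n_{m-j}$.

*The error at this sample size.* Algorithm 1 tries the values $\nu$, $j$ and $\tau$. Consider its $\lceil\log^{m+2}n\rceil$ seeds for this $\nu$, with labels given by $f$. Since $8\ell\le4\log N$, one of them satisfies $\mathcal A_j\cap\mathcal B_j$ except with probability $1/\log N$. These seeds contain $O(n/\log^3n)$ points in total. By Lemma 8, $g_1$ labels all of them correctly except with probability $1/\log N$.

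Let $g$ be $\mathrm{TERM}(G_j,\tau)$, trained on part 4, for the first correctly labeled seed in $\mathcal A_j\cap\mathcal B_j$. This definition uses $f$ and does not involve $g_1$. Given that seed, the event $E$ of Lemma 8 fails with probability at most $q$, and
$$n\,\mathbb E[\Delta(g)\mathbf 1_E]\le C\Big(\tau+\log(1+16KN/\nu)+\frac{\log N}{\ell}\Big)\le C\Lambda .$$

Outside the three exceptional events above, $g$ is a candidate and $E$ holds. On those events use $g_2$, which is independent of them. Its contribution to the expected distance of the best candidate is at most
$$\Big(q+\frac2{\log N}\Big)\frac{C\log N}{n}\le\frac{C\Lambda}n,$$
by (6). Lemma 6 now gives $n\mathcal E(n,P)\le C\Lambda$. $\square$

## C. Proof of the Universal Upper Bounds (Theorem 5)

**Lemma 10** (Pattern avoidance)**.** *Let $\mathcal H$ be logarithmic. There is a universally measurable rule assigning a partial class $H_B$ to each sample $B$ such that, when $B$ has size $b$:*

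- *if $\mathfrak d=m$ is finite, $H_B$ has no $(m+1,b+3)$-star;*
- *if $\mathfrak d=\omega$, it has no $(b+3,b+3)$-star;*
- *if $\mathfrak d=\infty$, its VC dimension is at most $b$.*

*For every $\beta$-bounded $P$ there is $b\ge1$ such that, with probability at least $1/2$ over a clean $B$ of size $b$, $P$ is weakly $\beta$-bounded for $H_B$.*

**Proof:** Let $\mathfrak d=m$. In rounds $s=3,4,\ldots$, the first player presents an $(m+1,s)$-array $\mathsf A$, and the second chooses a leaf $w$. The second player wins once the union of the samples $\mathsf A^w$ is unrealizable. Her winning set is coanalytic, and a winning strategy for the first player is an infinite $(m+1)$-star tree. So (F3) gives her a universally measurable winning strategy.

At a position of the game, call a sample *forbidden* if it equals $\mathsf A^{w(\mathsf A)}$ for some array $\mathsf A$, where $w(\mathsf A)$ is her reply. Array entries are listed in a fixed order, so only finitely many arrays need to be checked.

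Read $B$ one example at a time. Whenever the most recent examples form a forbidden sample, play the first corresponding array and advance one round. The final round has $s\le b+3$. Let $H_B$ consist of the finitely supported partial concepts that realize no forbidden sample on distinct points at the final position. Then $H_B$ has no $(m+1,s)$-star.

Every prefix of an infinite clean sequence is almost surely realizable, so on such a sequence the game advances only finitely often. Let $\pi_b$ be the conditional probability that a fresh clean sample of the current array size is forbidden after $b$ examples. On $\{\pi_b>0\}$, a later advance occurs almost surely. Therefore $\mathbf P[\pi_b>0]\to0$. When $\pi_b=0$, every clean sample is almost surely realizable by $H_B$.

For $\mathfrak d=\omega$, use $(s,s)$-arrays. For $\mathfrak d=\infty$, use the VCL game: in round $k\ge1$ the first player presents $k$ points and the second labels them. The final round then has $k\le b+1$. The rest of the proof is unchanged. $\square$

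**Lemma 11** (Cumulative error)**.** *For a partial class of VC dimension at most $d$, there is a learner such that every weakly $\beta$-bounded $P$ satisfies*
$$\sum_{i\le k}n_i\,\mathbb E\Delta(\hat h_{n_i})\le C(\beta)\,d\,\mathrm{Log}\, n_k\qquad\text{whenever }n_i\ge2n_{i-1}.$$

**Proof:** Let $V_t$ be the realizable labelings of $X_1,\ldots,X_t$. Define
$$w_t(v)=\exp\Big(-\eta\sum_{i\le t:\ v_i\ne f(X_i)}\sigma_i\Big),\qquad W_t=\sum_{v\in V_t}w_t(v),\qquad \widetilde W_t=\sum_{v\in V_t}w_{t-1}(v).$$
Then $W_0=1$ and $W_t\ge1$ almost surely. Let $p_t(X_t)$ be the $w_{t-1}$-weighted average of $v_t$ over $V_t$. The function $p_t$ can be computed from the first $t-1$ examples, since the weights are proportional to $e^{-\eta\cdot\text{errors}}$. Put $q_t=|p_t(X_t)-f(X_t)|$. Since $W_t/\widetilde W_t=1-q_t+q_te^{-\eta\sigma_t}$, inequality (4) gives
$$\mathbb E\log(W_t/\widetilde W_t)\le-(1-\kappa)\mathbb Eq_t .$$

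Let $M_{t,i}$ be the sum of $\min\{w_t(v),w_t(v')\}$ over the edges $\{v,v'\}$ of $V_t$ in direction $i$. Integrating (F1) over the level sets of $w_t$ gives $\sum_iM_{t,i}\le dW_t$. By exchangeability, $\mathbb E[M_{t,t}/W_t]\le d/t$.

Let $\overline W\le W_{t-1}$ be the total $w_{t-1}$-weight of the projection of $V_t$ onto its first $t-1$ coordinates. Then $\widetilde W_t\le\overline W+e^\eta M_{t,t}$ and $W_t\le(1+e^\eta)\overline W$. Consequently,
$$\mathbb E\log(\widetilde W_t/W_{t-1})\le e^\eta(1+e^\eta)\,d/t .$$
Telescoping gives $\sum_{t\le N}\mathbb Eq_t\le Cd\,\mathrm{Log}\, N$.

Let $\hat h_n$ threshold at $1/2$ the average of $p_t$ over $n/2<t\le n$. Then $n\,\mathbb E\Delta(\hat h_n)\le4\sum_{n/2<t\le n}\mathbb Eq_t$, and these ranges are disjoint for the $n_i$. $\square$

**Proof of Theorem 5:** Take three disjoint parts of size $\lfloor n/3\rfloor$. For each $b\le\log\log n$, take $\lceil\log^2n\rceil$ disjoint batches of $b$ points from the first part, if they fit. For every labeling $B$ of every batch, run the learner for $H_B$ on the second part. This is Algorithm 1 in cases (a) and (b), and the learner of Lemma 11 in case (c). Select among the outputs on the third part. The logarithm of their number is $O(\log\log n)$.

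Fix $P$ and take $b$ from Lemma 10. Call a clean batch $B$ of size $b$ *good* if $P$ is weakly $\beta$-bounded for $H_B$. Let $e_B(n)$ be the expected distance of its candidate from $f$. Let $\mathcal G$ be any set of good batches of probability $p>0$. Apply Lemma 6 to the first batch whose clean labeling lies in $\mathcal G$. For $n\ge n(P)$, this gives
$$\mathcal E(n,P)\le C\Big(\mathbb E[e_B(n)\mid B\in\mathcal G]+e^{-p\log^2n}+\frac{\mathrm{Log}\log n}{n}\Big). \tag{7}$$
Smaller sample sizes are absorbed into $C$. Replacing $n_i$ by $\lfloor n_i/3\rfloor$ preserves the inequalities $n_i\ge Ln_{i-1}$ and increases $\Lambda$ by at most a constant.

Taking all good batches in (7) gives the first bound in (2). It also gives (c), on summing and using Lemma 11.

For the second bound in (2), take $m=b+2$ in case (b). By Theorem 1(a), every good $B$ has an index $i$ with $n_ie_B(n_i)\le C\Lambda$, where $C$ does not depend on $B$. Some single index works for a set $\mathcal G$ of probability at least $1/(2m+2)$. Apply (7) at that index. $\square$

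## D. Proofs of the Lower Bounds

Fix a learner. Every distribution below has noise rate exactly $\beta$. Suppose that we have a finitely supported distribution with a distinguished *anchor* point, and an array of distinct new points. To *plant* a leaf $w$ is to move specified masses from the anchor to the array, giving its points the Bayes labels $\mathsf A^w$. The anchor will always have enough mass.

Put $\chi=(1-2\beta)^2/(\beta(1-\beta))$. If $P'$ is obtained from $P^0$ by flipping the Bayes label on a set of mass at most $2\epsilon$, then $\chi^2(P'\|P^0)\le2\chi\epsilon$. By Cauchy–Schwarz, every event $E$ satisfies
$$(P')^n(E)^2\le e^{2\chi n\epsilon}\,(P^0)^n(E). \tag{8}$$

### D.1. One Sample Size per Level

The case of one level is the star lower bound of Raginsky & Rakhlin (2011) and Hanneke (2016).

**Lemma 12.** *Let $n_1,\ldots,n_\rho$ be sample sizes, let $0<\epsilon_i\le\epsilon_{i-1}/2$, and put $M_i=\lceil4e^{2\chi n_i\epsilon_i}\rceil$. In an array of depth at least $\rho$ and width at least $\max_iM_i$, give mass $\epsilon_i$ to each point indexed by $[M_1]\times\cdots\times[M_i]$. Some leaf can be planted so that, for each $i$, with probability at least $1/2$ the classifier $\hat h_{n_i}$ mislabels a planted point of mass $\epsilon_i$.*

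**Proof:** Choose the letters of the leaf in order. Given the first $i-1$ letters, let $P^0$ have the stated masses, with only the prefixes chosen so far flipped. For $z\in[M_i]$, let $E_z$ be the event that, among the $M_i$ children of the current word, $\hat h_{n_i}$ flips exactly child $z$. These events are disjoint. Choose $z$ with $(P^0)^{n_i}(E_z)\le1/M_i$.

Whatever letters follow, the planted distribution differs from $P^0$ by flips on mass at most $2\epsilon_i$. By (8), it gives $E_z$ probability at most $1/2$. $\square$

**Proof of Theorem 1(b):** Apply Lemma 12 to $n_0,\ldots,n_m$ with $\epsilon_i=\log(n_0)/(4\chi(m+1)n_i)$. Use a sufficiently wide $(m+1,s)$-star, and take an unused first-level point as the anchor. The planted mass is at most $2\epsilon_05^{m+1}\sqrt{n_0}$, which is below $1$ for large $n_0$. The Bayes labels on the whole support are realizable, and $\mathcal E(n_i,P)\ge(1-2\beta)\epsilon_i/2$. $\square$

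### D.2. An Interval of Sample Sizes per Level

We make the learner homogeneous by Ramsey's theorem, a method also used by Alon et al. (2019).

**Lemma 13.** *Fix $m$, $L$ and $\alpha\in(0,1)$. There is $c>0$ such that the following holds for all large $t$. Let $t=t_1<\cdots<t_\rho$, with $\rho\le m$ and $t_i\ge2t_{i-1}$. In every sufficiently wide $(m,s)$-array, one can plant total mass at most $t^{\alpha-1}$ so that, for every $i$ and every $n\in[t_i,Lt_i]$, with probability at least $1/2$ the classifier $\hat h_n$ mislabels a planted point of mass at least $c\log(t)/t_i$.*

**Proof:** Put $\alpha'=\alpha2^{-m-3}$ and
$$Q=\lceil t^{\alpha'}\rceil,\qquad \epsilon_i=\frac{\alpha'\log t}{4\chi Lt_i},\qquad M_i=Q^{4\cdot2^{\rho-i}},\qquad \phi_i(a)=\Big(1-\frac{|a|}{M_i}\Big)_+^2 .$$
Then $M_i=Q^4\prod_{l>i}M_l$ and $\sum_{a\in\mathbb Z}\phi_i(a)\le M_i$.

*The model tree.* Let $\mathcal T$ consist of the integer words $(a_1,\ldots,a_i)$ with $1\le i\le\rho$ and $|a_l|\le M_l$. Give such a word mass $\epsilon_i\prod_{l\le i}\phi_l(a_l)$, and flip the path $0^\rho$. The total mass is at most $2\epsilon_1Q^{2^{m+2}}$, which is at most $t^{\alpha-1}$ for large $t$.

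*Placements.* A *placement* of $\mathcal T$ consists of strictly increasing maps $\pi_i$ from its words of length $i$, in lexicographic order, to $[s]$. It sends $(a_1,\ldots,a_i)$ to the array index
$$\big(\pi_1(a_1),\ \pi_2(a_1,a_2),\ \ldots,\ \pi_i(a_1,\ldots,a_i)\big).$$
A placement is determined by the ranges of these maps. It defines a planted distribution, where the flipped path is extended arbitrarily to a leaf.

For $n\in[t_i,Lt_i]$, say that the learner *succeeds at $(i,n)$* if $\hat h_n$ gives the Bayes label to all the placed words $0^{i-1}a$ with $|a|\le Q$. Each of these has mass at least $\epsilon_i/4$.

Color a placement by all its success probabilities, rounded down to multiples of $1/8$. The number of colors does not depend on $s$. Define $\mathcal T^+$ like $\mathcal T$, but with $|a_l|\le2M_l$. By (F2), for large $s$ there is a placement of $\mathcal T^+$ such that all placements of $\mathcal T$ with ranges inside its ranges have the same color. Identify $\mathcal T^+$ with its image. Plant the distribution given by the inclusion $\mathcal T\subseteq\mathcal T^+$.

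*Shifts.* Fix $i$ and $n\in[t_i,Lt_i]$. For $0\le z<Q$, add $z$ to the $i$th letter of every word properly extending $0^{i-1}$. This maps $\mathcal T$ into $\mathcal T^+$, preserving prefixes and lexicographic order. It therefore gives a placement of the same color. Let $P_z$ be its distribution and $E_z$ its event of success at $(i,n)$. The events $E_z$ are disjoint, since each requires a different one of the children $0,\ldots,Q-1$ to be the only flipped one.

Let $P^0$ have the unshifted masses, with only the prefixes of $0^{i-1}$ flipped. Choose $z$ with $(P^0)^n(E_z)\le1/Q$. Let $P_z'$ have the unshifted masses and the flipped path $0^{i-1}z0^{\rho-i}$. Since $e^{2\chi n\epsilon_i}\le\sqrt Q$, inequality (8) gives
$$(P_z')^n(E_z)\le Q^{-1/4}.$$

The distributions $P_z$ and $P_z'$ have the same conditional label laws and the same anchor mass. Their squared Hellinger distance $\sum(\sqrt{P_z}-\sqrt{P_z'})^2$ is at most
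$$\Big(2\epsilon_i\prod_{l>i}M_l\Big)\sum_a\Big(\sqrt{\phi_i(a)}-\sqrt{\phi_i(a-z)}\Big)^2\le\frac{2\epsilon_iM_i}{Q^4}\cdot3M_i\cdot\frac{Q^2}{M_i^2}=\frac{6\epsilon_i}{Q^2}.$$
Hence, for large $t$,
$$P_z^n(E_z)\le Q^{-1/4}+\frac{\sqrt{6n\epsilon_i}}Q\le\frac18.$$
The planted placement has the same color, so its success probability at $(i,n)$ is at most $1/4$. This holds for every $(i,n)$. $\square$

### D.3. Concatenating Phases

Suppose that the relevant sample sizes are partitioned into consecutive finite phases. Choose a leaf at the root of an infinite star tree of the appropriate kind, and use one of its labeled points as the anchor. In phase $p$, descend until the array is large enough. Plant mass $\mu_p$ using Lemma 12 or 13, and pass to the child indexed by the planted leaf. The array points are new, since each can still take both labels while all earlier labels are fixed.

If $\sum_p\mu_p\le1$, the resulting distributions $P^{(p)}$ converge to a distribution $P$. It is $\beta$-bounded, because a concept realizing the first $p$ phases has $\Delta\le\sum_{p'>p}\mu_{p'}$. Suppose also that
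$$n\sum_{p'>p}\mu_{p'}\le\tfrac14\qquad\text{for every }n\text{ in phase }p. \tag{9}$$
Then $P^n$ and $(P^{(p)})^n$ are within total variation distance $1/4$. A mistake on a planted point of mass at least $\epsilon$, made with probability $1/2$ under $P^{(p)}$, thus gives
$$\mathcal E(n,P)\ge(1-2\beta)\epsilon/4. \tag{10}$$

**Proof of sufficiency in Theorem 2:** Let $m=\operatorname{mult}(S)$, and use an infinite $m$-star tree. Choose $L\ge2$ for which Definition 5 admits no tuple of length $m+1$. Let $t_1$ be the least member of $S$ that is at least $L$, and let $t_{k+1}$ be the least one that is at least $Lt_k$. The intervals $[t_k,Lt_k]$ cover all large members of $S$, and $t_{k+m}>t_k^{1+1/L}$.

Define $\gamma>0$ by $(1+\gamma)^m=1+1/L$. Start a new phase whenever $t_{k+1}\ge t_k^{1+\gamma}$. A phase starting at $t$ has at most $m$ terms $t_k$, all in $[t,t^2]$. Apply Lemma 13 with $\alpha$ chosen so that $1-\alpha>1/(1+\gamma)$.

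This phase and all later ones have total mass $O(t^{\alpha-1})$. Earlier sample sizes are at most $Lt^{1/(1+\gamma)}$. After discarding finitely many phases, the total mass is below $1$ and (9) holds. Now (10) gives $\mathcal E(n,P)\ge c\log(n)/n$ for all large $n\in S$. $\square$

**Proof of sufficiency in Theorem 3:** By (3), replacing $\lambda(n)$ by $\max\{\lambda(n),\mathrm{Log}\log n\}$ preserves each condition. So assume that $\lambda\to\infty$. Put $\lambda_k=\lambda(n_k)$ and $\epsilon_k=c\lambda_k/n_k$ for a small $c>0$. Each condition implies $\lambda_k=O(\log n_k)$. Sparsity then gives $\epsilon_k=O(1/n_{k-1})$, so $\epsilon_k\le\epsilon_{k-1}/2$ for large $k$. Define
$$\psi(k)=\log n_k-\sum_{j\le k}\big(4+(2\chi+1)c\lambda_j\big).$$
Call $k$ a *cut* if $\psi(i)\ge\psi(k)$ for all $i>k$.

Suppose first that $\lambda_k=O(\log(n_k/n_{k-m}))$ and that there is an infinite $m$-star tree. The sequence $\lambda_k$ is nondecreasing and $n_k/n_{k-m}\to\infty$. So a small enough $c$ gives $\psi(k)\ge\psi(k-m)$ for all large $k$. The minimum of $\psi$ on $(k,\infty)$ is then attained in $(k,k+m]$. Thus, eventually, consecutive cuts are at most $m$ apart.

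Suppose instead that $\mathfrak d=\infty$ and $\sum_{j\le k}\lambda_j=O(\log n_k)$. Since $k=o(\log n_k)$, a small enough $c$ gives $\psi(k)\to\infty$. So there are infinitely many cuts, and the growing star tree supplies arrays of every required depth.

In both cases, let the phases be the index intervals $(k,k']$ between consecutive large cuts, and apply Lemma 12. Its widths satisfy $M_j\le e^{2+2\chi c\lambda_j}$, and $\epsilon_i\le e^{c\lambda_i}/n_i$. All the mass planted after a cut $k$ is therefore at most
$$\sum_{i>k}\epsilon_i\prod_{k<j\le i}M_j\le\frac1{n_k}\sum_{i>k}e^{\psi(k)-\psi(i)-2(i-k)}\le\frac1{4n_k}.$$
This bounds the total mass and proves (9). By (10), $\mathcal E(n_k,P)\ge(1-2\beta)c\lambda_k/(4n_k)$ for all large $k$. $\square$

## E. Proof of Proposition 4

**Finite depth.** Fix $m\ge1$, and let $\mathcal X$ be the set of nonempty finite words over $\mathbb N$. The infinite extensions of a word $x$ form an interval $[x]$ in the lexicographic order on $\mathbb N^{\mathbb N}$. Let $\bar x$ be the longest proper prefix of $x$ whose length is divisible by $m$. Define $\mathcal H_m=\{h_\theta:\theta\in\mathbb N^{\mathbb N}\}$ by
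$$h_\theta(x)=1\iff\theta\in[x]\ \text{ or }\ \theta\text{ lies to the left of }[\bar x].$$

At a word $p$ of length divisible by $m$, use the array $(pu,0)$, and let the child for leaf $w$ be $pw$. This gives an infinite $m$-star tree. We show that there is no $(m+1,3)$-star. It follows that $\mathfrak d=m$ and that the VC dimension is finite.

Suppose that parameters $\theta_w$ realize such a star. Let $\theta^-$ and $\theta^+$ be the smallest and largest. Choose a first letter used by neither of their leaves, and consider only words $u$ starting with that letter. Let $C_u$ be the set of parameters of the leaves below $u$. At $x_u$, these parameters give the label $1-y_u$, and all other leaf parameters give $y_u$.

As $\theta$ increases, $h_\theta(x_u)$ runs through the values $1,0,1,0$, with some runs possibly empty. There are therefore two types of word.

- *Type 0* ($y_u=0$). Here $\theta^-\in[\bar x_u]\setminus[x_u]$ and $\theta^+\notin[x_u]$. The set $C_u$ consists of the leaf parameters in $[x_u]$.
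- *Type 1* ($y_u=1$). Here $\theta^-\notin[\bar x_u]$ and $\theta^+\in[x_u]$. The set $C_u$ consists of the leaf parameters in $[\bar x_u]\setminus[x_u]$.

Write $\theta\wedge\theta'$ for the longest common prefix whose length is divisible by $m$. For $\theta\in C_u$, we have $\bar x_u=\theta\wedge\theta^-$ in type 0, and $\bar x_u=\theta\wedge\theta^+$ in type 1.

In both types, $\theta\wedge\theta^+$ is constant on $C_u$. Two type 1 children of $u$ would thus have the same $\bar x$, and their intervals $[x]$ would be nested, as both contain $\theta^+$. Their sets $C$ would then be nested, although these sets are disjoint and nonempty. So every word of length at most $m$ has a type 0 child.

A type 1 word $u$ cannot have a type 0 child $u'$. Indeed, for $\theta\in C_{u'}$, the word $\bar x_{u'}=\theta\wedge\theta^-$ is a proper prefix of $\bar x_u$. So $x_{u'}$ is a prefix of $\bar x_u$, which gives $C_{u'}\supseteq C_u$, a contradiction.

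Hence there is a path of $m+1$ words of type 0. Let $\theta$ be the parameter of its leaf. The points on this path are $m+1$ distinct prefixes $x$ of $\theta$, all with $\bar x=\theta\wedge\theta^-$. Only $m$ such prefixes exist, a contradiction.

**Depth $\omega$.** Take the union of the classes $\mathcal H_m$ on disjoint domains, extending each concept by $0$. It has an infinite $m$-star tree for every $m$. At the root of any growing star tree or VCL tree, some child assigns the label $1$ to a point. Below that child, all concepts belong to a single $\mathcal H_m$, which has finite VC dimension. So neither tree can be infinite.

**Depth $\infty$.** Assign to each finite word $x$ over $\mathbb N$ a nondegenerate real interval $[a_x,b_x]$, so that the intervals of its children are disjoint subintervals of it. Represent $x$ by the point $(a_x+b_x,\ a_xb_x)\in\mathbb R^2$. The halfplane $\{(p,q):\theta^2-p\theta+q\le0\}$ contains this point exactly when $\theta\in[a_x,b_x]$.

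At a node $x$ of level $s$, use the $(s,s)$-array formed by the points representing the words $xu$, with all labels $0$. Let the child for leaf $w$ be $xw$. This is an infinite growing star tree. Halfplanes have finite VC dimension, so they have no infinite VCL tree. $\square$
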